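# Stochastic Lipschitz Convex Optimization over Random Networks: Asymptotic Minimax Error within a Factor √2

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $m$ agents that minimize a sum of convex Lipschitz functions over a network whose links and active agents are i.i.d. in time and which is connected on average. Agent $i$ observes subgradients of norm at most $C_i$, with independent errors of variance at most $\nu_i^2$. For every such network and all $C_i,\nu_i$, we determine the minimax error after $T$ steps within a factor $\sqrt2+o(1)$ as $T\to\infty$. The dimension and the message length are unrestricted, and the agents may use a common clock, a common random seed and the law of the network. The error is governed by *unpredictable chains*. These are random sequences of causally ordered subgradient evaluations in which an evaluation by agent $i$, given the part of the sequence that succeeds it, appears with probability at most $C_i^2/(C_i^2+\nu_i^2)$. A linear program for these chains gives the averaging weights of a method, and its dual gives a lower bound for all methods. For unconstrained minimization of one common function, we obtain nonasymptotic bounds on every fixed schedule. We evaluate the result for random gossip on complete graphs and tori.**

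***Index Terms*— convex optimization, random networks, stochastic subgradients, oracle complexity, gossip.**

## I. Introduction

In many networked systems, each agent holds one term of a convex objective and can evaluate its subgradients only with noise. Links come and go at random, and only some agents are active at any time. Touri, Nedić and Sundhar Ram [12] analyzed a consensus subgradient method in this setting. Their error bounds depend on the number of agents, the update probabilities, a contraction factor of the network, and the sum $C+\nu$ of the subgradient bound and the noise level. We ask how the error of the *best possible* method depends on the network and the noise.

Two requirements compete. A nonsmooth objective needs many evaluations in sequence, each using the result of the previous one. Noise is reduced by averaging many evaluations, and collecting them takes time. A random network offers irregular opportunities for both.

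We show that one quantity accounts for this tradeoff. Consider random chains of causally ordered evaluations. We require that an evaluation by agent $i$ has conditional probability at most
$$p_i=\frac{C_i^2}{C_i^2+\nu_i^2}\tag{1}$$
of belonging to the chain, given the part of the chain that succeeds it. Let $\Lambda(a)$ be the largest rate at which such a chain collects reward when an evaluation by agent $i$ pays $a_i$, and put
$$v=\sup_{a>0}\frac{\big(\sum_{i=1}^m C_i\sqrt{a_i}\big)^2}{\Lambda(a)}.\tag{2}$$
Our main result (Theorem 2) concerns i.i.d. networks that are connected on average, independent errors, constraint sets of radius $R$ in any dimension, and unrestricted messages. As $T\to\infty$, the minimax error lies between $(1-o(1))R\sqrt{v/T}$ and $(\sqrt2+o(1))R\sqrt{v/T}$. The method behind the upper bound uses a common clock, a common seed and the law of the network, so it is more coordinated than the method of [12].

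The closest lower bounds are those of Woodworth et al. [15], who describe a parallel method by the dependency graph of its oracle calls. They bound the error for a single objective through the depth and the size of this graph. Their Lipschitz constant also bounds the noise, and they point out that depth and size can be loose for particular graphs. Scaman et al. [11] found the optimal order for exact subgradients on static networks, where the topology affects only a term of order $1/T$. They list time-varying, asynchronous and stochastic settings as further directions. Kovalev et al. [6] treat time-varying networks with exact subgradients. Lan, Lee and Zhou [7] allow noise, which each agent handles in its own local iterations.

On a broader level, error bounds in terms of the spectral gap go back to [4]; see [5], [16] for recent results on decentralized stochastic methods. Tyurin and Richtárik [13] study how many samples to pool under fixed computation and communication times. For a common smooth nonconvex objective, their bounds match up to a logarithm of the number of agents.

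This paper makes three contributions. First, we show that averaging along an unpredictable chain removes all but a fraction $p_i$ of the noise variance, even though the subgradients are evaluated at different points. Second, we prove that no method can progress faster than such a chain. Together, these results give a factor $\sqrt2$ that is independent of the network, the number of agents and the noise levels. Third, we compute $v$ up to constants for pairwise gossip with $C_i=C$ and $\nu_i=\nu$. With $\theta=1+\nu^2/C^2$, it has order $m^2C^2(m\ln(2\theta)+\theta)$ on the complete graph and $m^2C^2(m\theta^{1/(d+1)}+\theta)$ on the $d$-dimensional torus. Thus, with noise, the topology enters the leading term.

Several tools come from earlier work. The hard functions extend the maximum function of [9], with hidden directions as in [14], [15] and random masking as in [1]. The method uses the incremental idea of [8], the predictive step of [10] and online gradient ascent [17]. The word "unpredictable" is borrowed from [2], where it describes a related but different property of random paths.

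Section II gives the model, and Section III develops the basic properties of unpredictable chains. Section IV contains the estimate that removes the noise. We prove the error bounds in Section V and conclude in Section VI.

**Notation.** The norm is Euclidean, $\Pi_X$ is the projection on $X$, and $\mathbb 1$ is the vector of ones. Inequalities between vectors are componentwise. For a random vector $Z$, we write $\|Z\|_{L^2}=(\mathsf E\|Z\|^2)^{1/2}$. The relation $A\asymp B$ means that $A/B$ lies between two positive constants.

## II. Problem, Assumptions and Chains

The agents in $V=\{1,\dots,m\}$ wish to minimize $f=\sum_{i=1}^m f_i$ over a set $X\subset\mathbb R^n$. We write $x^*$ for a minimizer and $f^*$ for the optimal value.

### A. Calls and Algorithms

At time $k\ge1$, the network is described by a nonnegative matrix $W_k$ with positive diagonal and by a set $U_k\subseteq V$. First, agent $i$ receives a message from every $j$ with $[W_k]_{ij}>0$. This message may contain everything that $j$ knew at time $k-1$. Then every $i\in U_k$ evaluates one noisy subgradient of $f_i$ at a point of its choice. In [12], $U_k$ is the set of agents that hear from a neighbor.

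A pair $e=(i,k)$ with $i\in U_k$ is a *call*. Its query point is $y_e$ and its answer is $\hat g_e$. We write $C_e,\nu_e,p_e,a_e$ for the values belonging to its agent.

We say that $(j,k')$ *precedes* $(i,k)$, written $(j,k')\prec(i,k)$, if $k'<k$ and there are agents $j=i_{k'},\dots,i_k=i$ with $[W_t]_{i_ti_{t-1}}>0$ for $k'<t\le k$. The calls up to time $T$, with this partial order, form the *schedule* $\mathcal S_T$. The sets of predecessors and successors of $e$ are $P_e$ and $F_e$. The point $y_e$ can depend only on the answers to calls in $P_e$.

An algorithm is any collection of measurable rules by which the agents choose their query points and, at time $T$, their outputs $\hat x_i\in X$. The rules may depend on $T$, $X$, the constants below, the law of the network and a common random seed.

### B. Assumptions

*Assumption 1:* The set $X$ is closed and convex, contains $0$, and lies in the ball of radius $R$ about $0$. Each $f_i:\mathbb R^n\to\mathbb R$ is convex and Lipschitz with constant $C_i>0$.

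*Assumption 2:* The pairs $(W_k,U_k)$ are i.i.d. The directed graph of links that occur with positive probability is strongly connected, and $\gamma_i=\mathsf P(i\in U_k)>0$ for all $i$.

No stochasticity of $W_k$ or of its mean is required.

*Assumption 3:* A call $e$ of agent $i$ returns $\hat g_e=g_i(y_e)+\epsilon_e$, where $g_i(y)\in\partial f_i(y)$ and $\epsilon_e=\epsilon_i(y_e,\xi_e)$. The variables $\xi_e$ are independent of one another, of the network and of the seed. For every $y$, we have $\mathsf E[\epsilon_i(y,\xi_e)]=0$ and $\mathsf E\|\epsilon_i(y,\xi_e)\|^2\le\nu_i^2$.

Independence is a stronger requirement than the conditional one in [12]. Also, our agents may query points outside $X$.

For a given network law and given $R,C_i,\nu_i$, the minimax error is
$$\mathrm{Err}(T)=\inf_{\text{algorithms}}\ \sup\ \max_{i\in V}\ \mathsf E[f(\hat x_i)-f^*].$$
The supremum is over all dimensions and all problems satisfying Assumptions 1 and 3.

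### C. Unpredictable Chains

A *chain* is a possibly empty set of calls that is totally ordered by $\prec$. Let $A$ be a fixed finite set of calls. A random chain $\Gamma\subseteq A$ is *unpredictable* if
$$\mathsf P(e\in\Gamma\mid\Gamma\cap F_e)\le p_e\qquad\text{almost surely, for every }e\in A.\tag{3}$$
For $a\in\mathbb R^m_+$, let
$$\Psi_a(A)=\max\Big\{\mathsf E\Big[\sum_{e\in\Gamma}a_e\Big]:\ \Gamma\subseteq A\text{ is unpredictable}\Big\},$$
and define
$$\Lambda(a)=\lim_{T\to\infty}\frac1T\,\mathsf E[\Psi_a(\mathcal S_T)].\tag{4}$$
The limit exists by Lemma 2 below, and $v$ is then given by (2).

Without noise, condition (3) is void and $\Psi_a$ is the weight of the heaviest chain. With noise, a chain can be long only if, read backward in time, it repeatedly has many possible continuations.

## III. Preliminaries

An optimal chain can be built one call at a time.

*Lemma 1:* Let $A$ be a subset of a schedule that contains the predecessors of all its elements. Then
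$$\Psi_a(A)=\max_w\sum_{e\in A}w_e\big(a_e+\Psi_a(P_e)\big),\tag{5}$$
where the maximum is over $w\ge0$ satisfying
$$\sum_{e\in A}w_e\le1,\qquad w_e\le p_e\Big(1-\sum_{d\in A\cap F_e}w_d\Big)\quad\text{for all }e\in A.\tag{6}$$
Moreover, there are $\tau\ge0$ and $\mu_e\ge0$ such that
$$\Psi_a(A)=\tau+\sum_{e\in A}p_e\mu_e,\qquad a_e+\Psi_a(P_e)\le\tau+\mu_e+\sum_{d\in P_e}p_d\mu_d\quad\text{for all }e\in A.\tag{7}$$

*Proof:* Let $\Gamma$ be unpredictable, and let $w_e$ be the probability that its last call is $e$. This is the event that $e\in\Gamma$ and $\Gamma\cap F_e=\emptyset$. The chain meets $F_e$ exactly when its last call lies in $F_e$. Hence (3) implies (6).

For $d\prec e$, the set $\Gamma\cap F_d$ determines whether the last call is $e$. Therefore, conditionally on that event, $\Gamma\setminus\{e\}$ is an unpredictable chain in $P_e$. This proves "$\le$" in (5).

Conversely, let $w$ satisfy (6). With probability $w_e$, choose $e$ as the last call and add an optimal chain in $P_e$. With the remaining probability, take the empty chain. Fix $d\in A$. If $\Gamma\cap F_d$ is nonempty, it reveals a last call $e\succ d$, and (3) for $d$ follows from the same property in $P_e$. If it is empty, the conditional probability of $d\in\Gamma$ is $w_d/(1-\sum_{e\in A\cap F_d}w_e)\le p_d$. This proves (5).

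Finally, (7) is linear programming duality, with multipliers $\tau$ and $\mu_e$ for the constraints (6). ■

Fix a rule that selects a maximizer $w^A$ in (5). The *canonical chain* of a schedule $\mathcal S$ draws its last call from $w^{\mathcal S}$. After drawing $e$, it draws the preceding call from $w^{P_e}$. At each draw, it stops with the unassigned probability. By the proof above, this chain is unpredictable and optimal. The weights $w^{P_e}$ depend only on the past of $e$, so the agent making that call can compute them.

*Lemma 2:* Under Assumption 2, the limit (4) exists, and the following statements hold for every $a\ge0$.

(a) $\mathsf E[\Psi_a(\mathcal S_T)]\ge T\Lambda(a)$ for all $T$.

(b) $\mathsf P\big(\Psi_a(\mathcal S_T)\le(\Lambda(a)+\eta)T\big)\to1$ for all $\eta>0$.

Moreover, there is a vector $q>0$ such that
$$\sum_{i=1}^m\frac{C_i^2}{q_i}=v,\qquad a^Tq\le\Lambda(a)\quad\text{for all }a\ge0.\tag{8}$$

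*Proof:* By the tower property, the restriction of an unpredictable chain to a subset of calls is unpredictable. Thus $\Psi_a$ is subadditive over time intervals, and Fekete's lemma gives the limit and (a). For (b), choose $b$ with $\mathsf E[\Psi_a(\mathcal S_b)]<(\Lambda(a)+\eta)b$. Split time into intervals of length $b$ and apply the law of large numbers.

The function $\Lambda$ is convex, monotone and positively homogeneous. Keeping each call of agent $i$ independently with probability $p_i$ shows that $\Lambda(a)\ge p_i\gamma_ia_i$. Hence the compact convex set
$$Q=\{q\ge0:\ a^Tq\le\Lambda(a)\text{ for all }a\ge0\}$$
contains the positive vector with entries $p_i\gamma_i/m$.

Let $q$ minimize $\sum_iC_i^2/q_i$ over $Q$, with value $v_0$, and put $a_i^*=C_i^2/q_i^2$. Optimality gives $(a^*)^Tq'\le(a^*)^Tq=v_0$ for all $q'\in Q$. By monotonicity and homogeneity, a subgradient $q'$ of $\Lambda$ at $a^*$ belongs to $Q$ and satisfies $(a^*)^Tq'=\Lambda(a^*)$. Therefore $\Lambda(a^*)=v_0$, and the ratio in (2) equals $v_0$ at $a^*$.

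For any $a>0$, the Cauchy–Schwarz inequality gives $(\sum_iC_i\sqrt{a_i})^2\le v_0\,a^Tq\le v_0\Lambda(a)$. Thus $v=v_0$. ■

## IV. Disagreement Estimate

Our methods average incremental subgradient steps over the realizations of a chain. The chain is never sampled; only its law is used. Averaging reduces the squared distance to a solution by the disagreement among the realizations. We therefore need a *lower* bound on this disagreement.

In this section, the network and the seed are fixed, and the numbers $p_e\in(0,1]$ are arbitrary. Let $\Gamma$ be an unpredictable chain that is independent of the variables $\xi_e$. Put $\pi_e=\mathsf P(e\in\Gamma)$, and write $\mathsf E_\Gamma$ for expectation over $\Gamma$ alone.

Fix numbers $\omega_e\ge0$. Let $\delta_e=b_e+\epsilon_e$, where $b_e$ is square integrable and determined by the answers to calls preceding $e$. Define
$$Y=\sum_{e\in\Gamma}\omega_e\delta_e,\qquad \bar Y=\mathsf E_\Gamma[Y],\qquad \mathcal D=\mathsf E_\Gamma\|Y-\bar Y\|^2,$$
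$$s_e=\mathsf E_\Gamma\Big[\sum_{d\in\Gamma\cap P_e}\omega_d\delta_d\ \Big|\ e\in\Gamma\Big].\tag{9}$$
The value of $s_e$ is immaterial when $\pi_e=0$. For a canonical chain, we can compute it from
$$s_e=\sum_{d\in P_e}w^{P_e}_d\,(s_d+\omega_d\delta_d).\tag{10}$$
Expanding $\|Y\|^2$ along the chain and taking $\mathsf E_\Gamma$ gives
$$2\sum_e\pi_e\omega_e\,\delta_e^T\Big(s_e+\frac{\omega_e}2\delta_e\Big)=\|\bar Y\|^2+\mathcal D.\tag{11}$$

*Proposition 1:* Under Assumptions 1 and 3,
$$\mathsf E[\mathcal D]\ge\sum_e\pi_e(1-p_e)\,\omega_e^2\,\mathsf E\|\epsilon_e\|^2.\tag{12}$$
Consequently,
$$\mathsf E\Big[\sum_e\pi_e\omega_e^2\|\hat g_e\|^2-\mathcal D\Big]\le\sum_e\pi_e\omega_e^2\,(C_e^2+p_e\nu_e^2).\tag{13}$$

*Proof:* Let $\chi_e$ be the indicator of $e\in\Gamma$. Put $\rho_e=\mathsf P(e\in\Gamma\mid\Gamma\cap F_e)$ and $\zeta_e=\chi_e-\rho_e$, and define
$$M=\sum_e\zeta_e\omega_e\epsilon_e.$$
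Since $\mathsf E_\Gamma[M]=0$, expanding $\mathsf E_\Gamma\|Y-\bar Y-M\|^2\ge0$ yields
$$\mathsf E[\mathcal D]\ge2\,\mathsf E[Y^TM]-\mathsf E\|M\|^2.$$
By the independence of $\Gamma$,
$$\mathsf E[Y^TM]=\sum_{d,e}\omega_d\omega_e\,\mathsf E[\chi_d\zeta_e]\;\mathsf E[\delta_d^T\epsilon_e].$$

Every term with $d\ne e$ vanishes. If $d\in F_e$, then $\chi_d$ is a function of $\Gamma\cap F_e$, so $\mathsf E[\chi_d\zeta_e]=0$. If $d\notin F_e$, then neither $\delta_d$ nor $y_e$ depends on $\xi_e$, so $\mathsf E[\delta_d^T\epsilon_e]=0$.

On the diagonal, $\mathsf E[\chi_e\zeta_e]=\mathsf E[\zeta_e^2]$ and $\mathsf E[\delta_e^T\epsilon_e]=\mathsf E\|\epsilon_e\|^2$. The errors of distinct calls are uncorrelated, so
$$\mathsf E[Y^TM]=\mathsf E\|M\|^2=\sum_e\omega_e^2\,\mathsf E[\zeta_e^2]\,\mathsf E\|\epsilon_e\|^2.$$
By (3), $\mathsf E[\zeta_e^2]=\mathsf E[\rho_e(1-\rho_e)]\ge(1-p_e)\pi_e$, which proves (12). Relation (13) follows from $\mathsf E\|\hat g_e\|^2\le C_e^2+\mathsf E\|\epsilon_e\|^2$. ■

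With the choice (1), the cost of a call in (13) is
$$C_i^2+p_i\nu_i^2=(2-p_i)\,C_i^2.\tag{14}$$
This is less than $2C_i^2$ at every noise level, and it is the source of the factor $\sqrt2$.

## V. Error Estimates

We begin with a lower bound for all algorithms. We then match it for a common function and for individual functions, and finally evaluate it for gossip.

### A. Lower Estimate

*Proposition 2:* Let the schedule $\mathcal S_T$ have any distribution. Let $a$ have positive integer entries with maximum $a_{\max}$, and let $s\ge0$. For every algorithm, the supremum of the expected error over problems satisfying Assumptions 1 and 3 is at least
$$\mathsf P\big(\Psi_a(\mathcal S_T)\le s\big)\ \frac{R\sum_iC_i\sqrt{a_i}}{\sqrt{s+a_{\max}}}.\tag{15}$$
This holds even if the algorithm knows the schedule in advance and computes an output in $\mathbb R^n$ from all the answers. In the problems used, one point of $X$ minimizes every $f_i$ over $\mathbb R^n$.

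*Proof:* *Step 1: the functions.* Take large integers $H,D$ and a small $\kappa>0$. Put
$$N=\lceil H(s+a_{\max})+H^{3/4}\rceil,\qquad \Delta=\kappa N^{-3/2}.$$
Let $X$ be the ball of radius $R$ in $\mathbb R^{ND}$. Let $u_1,\dots,u_N$ be supported on disjoint blocks of $D$ coordinates, with independent uniform entries $\pm D^{-1/2}$. These vectors are orthonormal. Define
$$c_j(x)=(1-\kappa)\,u_j^Tx+\Delta(N+1-j)\|x\|,$$
$$\tilde f_i(x)=\frac{C_i}{\sqrt{Ha_i}}\max_{|I|=Ha_i}\sum_{j\in I}c_j(x),\qquad f_i=\max\{\tilde f_i,-M_i\},$$
where $I\subseteq\{1,\dots,N\}$ and $M_i=C_iR\big((1-\kappa)\sqrt{Ha_i/N}-\kappa\big)$.

Since $\sqrt{Ha_i}\,\Delta N\le\kappa$, each $f_i$ is convex and $C_i$-Lipschitz. At $x^*=-RN^{-1/2}\sum_ju_j$ we have $\tilde f_i(x^*)\le-M_i$. Thus $x^*$ minimizes every $f_i$, and $f^*=-\sum_iM_i$.

*Step 2: the errors.* At a call $e$ of agent $i$, let $I_e=\emptyset$ if $\tilde f_i(y_e)<-M_i$. Otherwise, let $I_e$ index the $Ha_i$ largest values $c_j(y_e)$, with ties resolved in favor of smaller indices. Let $\xi_{e,1},\xi_{e,2},\dots$ be independent Bernoulli variables with mean $p_i$. With the convention $0/0=0$, the answer is
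$$\hat g_e=\frac{C_i}{\sqrt{Ha_i}}\sum_{j\in I_e}\Big((1-\kappa)\frac{\xi_{e,j}}{p_i}\,u_j+\Delta(N+1-j)\frac{y_e}{\|y_e\|}\Big).\tag{16}$$
Its mean is a subgradient, and its variance is at most $C_i^2(1/p_i-1)=\nu_i^2$.

We say that $e$ *reveals* the indices in $J_e=\{j\in I_e:\xi_{e,j}=1\}$. For a set $A$ of calls, put $\mathcal K(A)=\bigcup_{e\in A}J_e$.

*Step 3: unrevealed directions cannot be guessed.* We claim that, with probability tending to one as $D\to\infty$, every call satisfies
$$|u_j^Ty_e|\le\Delta\|y_e\|/2\qquad\text{for all }j\notin\mathcal K(P_e),\tag{17}$$
and the output satisfies the same inequality for all $j\notin\mathcal K(\mathcal S_T)$.

Fix the network, the seed, and one of the at most $3^{NmT}$ possible lists $(I_e,J_e)_e$. Run the algorithm with the answers that (16) gives for this fixed list. In this run, $y_e$ is a function of the vectors $u_j$ with $j\in\mathcal K(P_e)$. For every other $j$, Hoeffding's inequality bounds the probability of violating (17) by $2\exp(-D\Delta^2/8)$. The same argument applies to the output. The actual run coincides with the run for its own list, so a union bound over lists, points and indices proves the claim.

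Under (17), the values $c_j(y_e)$ for $j\notin\mathcal K(P_e)$ are nonnegative and nonincreasing in $j$. Define the *window* of $e$ as the $Ha_e$ smallest positive integers outside $\mathcal K(P_e)$. Then every index of $J_e\setminus\mathcal K(P_e)$ lies in this window.

*Step 4: counting revealed indices.* Let $A$ be $\mathcal S_T$ or one of the sets $P_e$. We show by induction on $|A|$ that
$$|\mathcal K(A)|\le H\Psi_a(A)+O(H^{2/3}),\tag{18}$$
outside an event of probability $O(H^{-1/3})$ and the exceptional event of Step 3. The constants depend only on $m$, $T$ and $a$.

Take $\tau,\mu$ from (7). Split the window of each $e\in A$ into two parts. The *upper part* consists of its $\min\{\lceil H\mu_e\rceil,Ha_e\}$ largest elements, and the *lower part* $B_e$ is the rest.

The window is independent of the variables $\xi_{e,j}$. By Chebyshev's inequality, its upper part contains at most $Hp_e\mu_e+O(H^{2/3})$ indices with $\xi_{e,j}=1$, except with probability $O(H^{-1/3})$. We assume this bound for all the finitely many pairs $(A,e)$.

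Each index in $\mathcal K(A)$ is revealed by some call of $A$ and by none of that call's predecessors. It therefore lies in the window of that call. If all lower parts are empty, (18) follows from the equality in (7).

Otherwise, let $e$ be a call whose lower part reaches the largest index, say $j^*$. By the definition of a window,
$$\{1,\dots,j^*\}\subseteq\mathcal K(P_e)\cup B_e.$$
An index of $\mathcal K(A)$ outside this union exceeds $j^*$. It must then be revealed in the upper part of a call in $A\setminus P_e$. Since $|B_e|\le H(a_e-\mu_e)$, the induction hypothesis gives
$$|\mathcal K(A)|\le H\Big(\Psi_a(P_e)+a_e-\mu_e+\sum_{d\in A\setminus P_e}p_d\mu_d\Big)+O(H^{2/3}).$$
By (7), the expression in parentheses is at most $\tau+\sum_{d\in A}p_d\mu_d=\Psi_a(A)$. This proves (18).

*Step 5: the error.* Suppose that $\Psi_a(\mathcal S_T)\le s$ and that no exceptional event occurs. For large $H$, at least $Ha_{\max}$ indices remain unrevealed. Their values $c_j$ at the output are nonnegative. Hence every $f_i$ is nonnegative there, and the error is at least $\sum_iM_i$.

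The error is nonnegative in all other cases. Average over the vectors $u_j$ and fix a realization that attains at least the average. Letting $D\to\infty$, then $H\to\infty$, and then $\kappa\to0$ gives (15). ■

### B. Estimate for a Common Function

When all agents hold the same function, the two propositions apply directly. The next result covers every dependency graph in the sense of [15], since its proof uses only the partial order.

*Theorem 1:* Fix a nonempty schedule $\mathcal S$. Suppose that all agents hold the same convex $C$-Lipschitz function $\varphi$, which has a minimizer over $\mathbb R^n$ of norm at most $R$. Let Assumption 3 hold with $\nu_i=\nu$, and put $p=C^2/(C^2+\nu^2)$ and $\Psi=\Psi_{\mathbb 1}(\mathcal S)$. Allow any dimension and any output $\hat x\in\mathbb R^n$ computed from all the answers. Then the minimax value of $\mathsf E[\varphi(\hat x)]-\min\varphi$ lies between
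$$\frac{RC}{\sqrt{\Psi+1}}\qquad\text{and}\qquad RC\sqrt{\frac{2-p}{\Psi}}.$$
The upper bound is achieved, with $\alpha=R/(C\sqrt{(2-p)\Psi})$, by
$$y_e=\sum_{d\in P_e}w^{P_e}_d\,(y_d-\alpha\hat g_d),\qquad \hat x=\frac1\Psi\sum_e\pi_ey_e,\tag{19}$$
where $\pi_e$ refers to the canonical chain.

*Proof:* For the lower bound, use Proposition 2 with $a=\mathbb 1$ and $s=\Psi$. Its functions $f_i$ then coincide, and we divide by $m$.

For the upper bound, take $\omega_e=1$ and $\delta_e=\hat g_e$. By (10), $y_e=-\alpha s_e$. Let $x^*$ be a minimizer with $\|x^*\|\le R$. Identity (11) gives
$$\sum_e\pi_e\,\hat g_e^T(y_e-x^*)=-\bar Y^Tx^*-\frac\alpha2\|\bar Y\|^2+\frac\alpha2\Big(\sum_e\pi_e\|\hat g_e\|^2-\mathcal D\Big).$$
The first two terms on the right sum to at most $R^2/(2\alpha)$. Since $\sum_e\pi_e=\Psi$, convexity, (13) and (14) yield
$$\Psi\big(\mathsf E[\varphi(\hat x)]-\varphi(x^*)\big)\le\frac{R^2}{2\alpha}+\frac\alpha2(2-p)C^2\Psi.$$
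Substituting $\alpha$ completes the proof. ■

Like the method of [12], method (19) alternates an averaging step with a subgradient step of constant size. Its averaging weights come from the linear program (5).

### C. Estimate for Individual Functions

With different functions $f_i$, two further conditions are needed. All agents must receive the same total weight, and their average query points must nearly agree. We obtain the first by organizing the calls into epochs, and the second with correction vectors $\lambda_i$ and $r_i$.

Consider $K$ epochs, with every call of an epoch preceding all calls of later epochs. Epoch $t$ has an unpredictable chain, with respect to some numbers $p_e$, and weights $\omega_e\in[0,1]$. None of these depend on the answers. Let $\mathcal E_{i,t}$ be the calls of agent $i$ in epoch $t$, and assume that
$$\sum_{e\in\mathcal E_{i,t}}\pi_e\omega_e=1\qquad\text{for all }i,t.\tag{20}$$
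Let $B\ge1$ bound the length of every chain within an epoch. Put $G_i=\sqrt{C_i^2+\nu_i^2}$ and $G=\sum_iG_i$.

The method starts from $z_1=\lambda_{i,1}=r_{i,1}=0$. For $e\in\mathcal E_{i,t}$, put $\delta_e=\hat g_e-\lambda_{i,t}$, and define $s_e$ by (9) within the epoch. With $L_t=\sum_i\lambda_{i,t}$, the query points are given by
$$x_t=\Pi_X[z_t-\alpha L_t],\qquad y_e=x_t-\alpha\Big(s_e+\frac{\omega_e}2(r_{i,t}-\lambda_{i,t})\Big).\tag{21}$$
At the end of the epoch, the agents form
$$\bar g_t=\sum_i\sum_{e\in\mathcal E_{i,t}}\pi_e\omega_e\hat g_e,\qquad h_{i,t}=\sum_{e\in\mathcal E_{i,t}}\pi_e\omega_e\Big(s_e+\frac{\omega_e}2\delta_e\Big),$$
$$\sigma_{i,t}=\sum_{e\in\mathcal E_{i,t}}\pi_e\omega_e^2(\hat g_e-r_{i,t}),$$
and update
$$z_{t+1}=\Pi_X[z_t-\alpha\bar g_t],\qquad \lambda_{i,t+1}=\Pi_i\Big[\lambda_{i,t}+\frac{C_i\,h_{i,t}}{2GB\sqrt K}\Big],\qquad r_{i,t+1}=r_{i,t}+\frac{\sigma_{i,t}}{\sqrt K}.\tag{22}$$
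Here $\Pi_i$ projects on the ball of radius $C_i$ about $0$. The output is $\bar x=\frac1K\sum_tx_t\in X$.

*Proposition 3:* Under Assumptions 1 and 3, method (21)–(22) satisfies
$$\mathsf E[f(\bar x)]-f^*\le\frac{R^2}{2\alpha K}+\frac\alpha2\Big(\frac1K\sum_{t=1}^KV_t+\frac{7BG^2}{\sqrt K}\Big),$$
where $V_t=\sum_e\pi_e\omega_e^2(C_e^2+p_e\nu_e^2)$, the sum being over the calls of epoch $t$.

*Proof:* The optimality conditions for the two projections on $X$ give
$$2\alpha\bar g_t^T(z_{t+1}-x^*)\le\|z_t-x^*\|^2-\|z_{t+1}-x^*\|^2-\|z_t-z_{t+1}\|^2,$$
$$2\alpha L_t^T(x_t-z_{t+1})\le\|z_t-z_{t+1}\|^2-\|x_t-z_{t+1}\|^2.$$
We add these to
$$2\alpha(\bar g_t-L_t)^T(x_t-z_{t+1})\le\alpha^2\|\bar g_t-L_t\|^2+\|x_t-z_{t+1}\|^2$$
and obtain
$$\bar g_t^T(x_t-x^*)\le\frac{\|z_t-x^*\|^2-\|z_{t+1}-x^*\|^2}{2\alpha}+\frac\alpha2\|\bar g_t-L_t\|^2.\tag{23}$$

The query point can be written as
$$y_e=x_t-\alpha\Big(s_e+\frac{\omega_e}2\delta_e\Big)+\frac{\alpha\omega_e}2(\hat g_e-r_{i,t}).\tag{24}$$
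By (20), the vector $\bar Y$ of epoch $t$ equals $\bar g_t-L_t$. We substitute (24), use $\hat g_e=\delta_e+\lambda_{i,t}$ in its middle term, and apply (11) and (23). The terms $\|\bar Y\|^2$ cancel, leaving
$$\begin{aligned}\sum_e\pi_e\omega_e\hat g_e^T(y_e-x^*)\le{}&\frac{\|z_t-x^*\|^2-\|z_{t+1}-x^*\|^2}{2\alpha}+\frac\alpha2\Big(\sum_e\pi_e\omega_e^2\|\hat g_e\|^2-\mathcal D_t\Big)\\&-\alpha\sum_i\lambda_{i,t}^Th_{i,t}-\frac\alpha2\sum_i\sigma_{i,t}^Tr_{i,t}.\end{aligned}\tag{25}$$
Here $\mathcal D_t$ is the disagreement of epoch $t$. In the last term we used $\sum_{e\in\mathcal E_{i,t}}\pi_e\omega_e^2\hat g_e^Tr_{i,t}\ge\sigma_{i,t}^Tr_{i,t}$.

Let $\bar y_i=\frac1K\sum_t\sum_{e\in\mathcal E_{i,t}}\pi_e\omega_ey_e$. By (22) and (24),
$$K(\bar y_i-\bar x)=-\alpha\sum_th_{i,t}+\frac{\alpha\sqrt K}2\,r_{i,K+1}.$$
Sum (25) over $t$ and take expectations. Use convexity, (13), and $f_i(\bar x)\le f_i(\bar y_i)+C_i\|\bar y_i-\bar x\|$. This gives
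$$K\big(\mathsf E[f(\bar x)]-f^*\big)\le\frac{R^2}{2\alpha}+\frac\alpha2\sum_tV_t+\alpha\sum_i\mathsf E[A_i+A_i'],\tag{26}$$
where
$$A_i=C_i\Big\|\sum_th_{i,t}\Big\|-\sum_t\lambda_{i,t}^Th_{i,t},\qquad A_i'=\frac{C_i\sqrt K}2\|r_{i,K+1}\|-\frac12\sum_t\sigma_{i,t}^Tr_{i,t}.$$

To bound $A_i$, note that $\|\delta_e\|_{L^2}\le2G$. Hence $\|h_{i,t}\|_{L^2}\le2GB$. Put $\eta_i=C_i/(2GB\sqrt K)$. For every $\lambda$ with $\|\lambda\|\le C_i$, nonexpansiveness of $\Pi_i$ gives, along each sample path,
$$\sum_t(\lambda-\lambda_{i,t})^Th_{i,t}\le\frac{C_i^2}{2\eta_i}+\frac{\eta_i}2\sum_t\|h_{i,t}\|^2.$$
Maximizing over $\lambda$ and taking expectations yields $\mathsf E[A_i]\le2C_iGB\sqrt K$.

To bound $A_i'$, note that $r_{i,t+1}$ is a convex combination of $r_{i,t}$ and answers of agent $i$. Thus $\|r_{i,t}\|_{L^2}\le G_i$ and $\|\sigma_{i,t}\|_{L^2}\le2G_i$. Expanding $\|r_{i,t+1}\|^2$ and summing gives
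$$-\sum_t\sigma_{i,t}^Tr_{i,t}\le\frac1{2\sqrt K}\sum_t\|\sigma_{i,t}\|^2.$$
Therefore $\mathsf E[A_i']\le\frac32G_i^2\sqrt K$. The last term of (26) is then at most $\frac72\alpha BG^2\sqrt K$, as required. ■

We can now prove the main result.

*Theorem 2:* Let Assumptions 1–3 hold. Let $v$ be given by (1)–(4), and put $p_{\min}=\min_ip_i$. Then
$$R\sqrt v\ \le\ \liminf_{T\to\infty}\sqrt T\,\mathrm{Err}(T)\ \le\ \limsup_{T\to\infty}\sqrt T\,\mathrm{Err}(T)\ \le\ R\sqrt{(2-p_{\min})\,v}.$$

*Proof:* For the lower bound, apply Proposition 2 with $s=(\Lambda(a)+\eta)T$ and use Lemma 2(b). Let $\eta\to0$. The ratio in (2) is continuous on positive vectors and invariant under scaling, so its supremum over positive integer vectors is $v$.

For the upper bound, fix $\eta\in(0,1/2)$, take $q$ from (8), and put $\ell=\lceil(\ln T)^2\rceil$. Throughout, the agents forward everything they know.

*Blocks.* A block consists of $\ell^2$ working steps followed by a pause of $\ell$ steps. Calls during the pause are unused. Regard the working steps as a schedule of their own. For a reward vector $a\ge0$, let $Z_i(a)$ be the sum of $\pi_e$ over the calls of agent $i$, for the canonical chain of this schedule. Then $0\le Z_i(a)\le\ell^2$. By Lemma 2,
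$$a^T\mathsf E[Z(a)]\ge\ell^2\Lambda(a)\ge\ell^2a^Tq.$$

It follows that $\ell^2q$ lies in the closure of $\operatorname{conv}\{\mathsf E[Z(a)]:a\ge0\}-\mathbb R^m_+$. Indeed, a strictly separating vector would be nonnegative and would contradict the last display. Since $q>0$, there is a finitely supported distribution of reward vectors under which
$$\mathsf E[Z]\ge(1-\eta)\ell^2q.$$
The agents use the common seed to draw an independent reward vector from this distribution for each block.

*Epochs.* An epoch begins with $\ell^3$ blocks. Put $N_i=(1-2\eta)\ell^5q_i$, which exceeds $\ell^2$ for large $T$. In a given block, the calls of agent $i$ have $\omega_e=1/N_i$ if the sum of $Z_i$ over the earlier blocks of the epoch is at most $N_i-\ell^2$. Otherwise they have $\omega_e=0$.

After these blocks, the total weight $\sum\pi_e\omega_e$ of agent $i$ is $1-\beta_i$ for some $\beta_i\in[0,1]$. We have $\beta_i\le\ell^2/N_i$ unless the sum of $Z_i$ over all the blocks is less than $N_i$. By Hoeffding's inequality, that event has probability at most $\exp(-2\eta^2q_i^2\ell^3)$. Hence
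$$\mathsf E[\beta_i^2]=O(\ell^{-6}).\tag{27}$$

The epoch ends with one stage of $2\ell$ steps for each agent. Agent $i$ uses its first call in the first half of its stage, with $\omega_e=\beta_i$ and $p_e=\pi_e=1$. The second half is a pause. This gives (20). The epoch lasts $B=\ell^5+\ell^4+2m\ell$ steps, and we run $K=\lfloor T/B\rfloor$ epochs.

*Implementation.* Let $\Omega$ be the event that every pause carries information from every agent to every other, and that every agent has a call in the first half of each of its stages.

By Assumption 2, information travels between any two given agents within $m$ steps with probability bounded away from zero. Each of the $O(T)$ requirements in $\Omega$ therefore fails with probability $O(\exp(-c\ell))$ for some $c>0$. Thus $\mathsf P(\Omega^c)=o(1/T)$. On $\Omega^c$, any output in $X$ has error at most $2R\sum_iC_i$, so this event is negligible.

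On $\Omega$, all used calls of a block or stage precede those of the later ones. Take the union of independent canonical chains of the blocks, together with the $m$ final calls. This is an unpredictable chain for the epoch.

For this chain, $s_e$ is the sum of $\pi_d\omega_d\delta_d$ over the completed blocks and stages of the epoch, plus the value of (10) within the current block. The calling agent knows both terms. Thus the agents can execute (21)–(22), and all of them know $\bar x$ at the end.

*The error.* Apply Proposition 3 conditionally on the network and the seed. By (8), (14) and (27),
$$\mathsf E[V_t]\le\sum_i\frac{(2-p_i)C_i^2}{N_i}+O(\ell^{-6})\le(1+o(1))\bar V,\qquad \bar V=\frac{(2-p_{\min})v}{(1-2\eta)\ell^5}.$$
Since $B$ is polylogarithmic in $T$, we also have $BG^2/\sqrt K=o(\bar V)$. With $\alpha=R/\sqrt{K\bar V}$, the expected error is at most $(1+o(1))R\sqrt{\bar V/K}$. Finally, $K\ell^5/T\to1$, and we let $\eta\to0$. ■

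When all $\nu_i$ vanish, the two sides of Theorem 2 coincide. With noise, their ratio is less than $\sqrt2$ for every network. The theorem is asymptotic for a fixed network, and the time needed to reach this regime depends on the network.

### D. Estimate for Random Gossip

In pairwise gossip [3], one edge of a graph is selected uniformly at each time. Its endpoints exchange messages, and each then makes a call.

*Proposition 4:* Consider pairwise gossip with $C_i=C$ and $\nu_i=\nu$, and put $\theta=1+\nu^2/C^2$. On the complete graph with $m\ge2$,
$$v\asymp m^2C^2\big(m\ln(2\theta)+\theta\big),$$
with absolute constants. On the $d$-dimensional torus with equal sides of length at least 3,
$$v\asymp m^2C^2\big(m\theta^{1/(d+1)}+\theta\big),$$
with constants depending only on $d$.

*Proof:* Put $p=1/\theta$ and $\Lambda=\Lambda(\mathbb 1)$. Symmetry and convexity give $\Lambda(a)\ge\Lambda\sum_ia_i/m$. Also, $(\sum_i\sqrt{a_i})^2\le m\sum_ia_i$. Hence $v=m^2C^2/\Lambda$.

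Let $I_t$ be the set of agents reached from a given agent within $t$ steps. By time reversal, the set of agents that reach a given agent within $t$ steps has the same law.

*Upper bounds on $\Lambda$.* Since $\pi_e\le p$ and there are two calls per step, $\Lambda\le2/\theta$.

Applying (3) successively from the last call backward shows that an unpredictable chain equals a given chain of length $j$ with probability at most $p^j$. Let $c_t$ be the expected number of calls at time $k+t$ that succeed a given call at time $k$. Each agent lies on the selected edge with probability $2/m$, so $c_t\le4\,\mathsf E|I_{t-1}|/m$.

By independence over time, for any $\kappa>0$ the expected number of chains of length $j\ge1$ in $\mathcal S_T$ is at most
$$2T\exp(\kappa T)\Big(\sum_{t\ge1}c_t\exp(-\kappa t)\Big)^{j-1}.$$
Suppose that $z>1$ and
$$zp\sum_{t\ge1}c_t\exp(-\kappa t)\le\frac12.\tag{28}$$
Then $\mathsf E[z^{|\Gamma|}]=O(T\exp(\kappa T))$, and Jensen's inequality gives $\Lambda\le\kappa/\ln z$.

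On the complete graph, $\mathsf E|I_t|\le(1+2/m)^t$. Thus (28) holds with $z=2\theta$ and $\kappa=18/m$, which gives $\Lambda\le18/(m\ln(2\theta))$.

On the torus, reaching distance $r$ requires a walk of $r$ edges selected in order. This has probability at most $(2d)^r\binom tr(dm)^{-r}\le(2t/m)^r/r!$. Hence $\mathsf E|I_t|=O((1+t/m)^d)$, and
$$\sum_{t\ge1}c_t\exp(-\kappa t)=O\big((\kappa m)^{-1}+(\kappa m)^{-d-1}\big).$$
Thus (28) holds with $z=2$ and $\kappa=c\,p^{1/(d+1)}/m$, for a large constant $c$ depending on $d$. This gives $\Lambda=O(1/(m\theta^{1/(d+1)}))$.

*Lower bounds on $\Lambda$.* Suppose that $\mathsf P(|I_t|\ge s)\ge1/2$. Put $t'=\lceil m\theta/s\rceil$, and divide time into intervals of length $t+t'$.

We build a chain backward, starting from any agent. Let $\mathcal N$ be the set of calls in the current interval whose answers reach the current agent by the end of the interval. Select at most one of them, each with probability $\frac12\min\{p,1/|\mathcal N|\}$. If a call is selected, its agent becomes the current agent. Then pass to the preceding interval.

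Condition on the later choices and on the event that no successor of $e$ is selected in its interval. Given the later choices, that event has probability at least $1/2$. The conditional probability of selecting $e$ is therefore at most $p$. If a successor is selected in that interval, the probability is zero. Hence the chain is unpredictable.

The current agent is independent of the links in the current interval. With probability at least $1/2$, at least $s$ agents reach it during the last $t$ steps. In that case, each of the first $t'$ steps independently contains a call by one of them with probability at least $s/m$. Since $\min\{1,p|\mathcal N|\}\ge1-(1-p)^{|\mathcal N|}$, the expected number of selected calls per interval is at least
$$\tfrac14\big(1-(1-ps/m)^{t'}\big)\ge\tfrac17.$$
Therefore
$$1/\Lambda\le7\,(t+m\theta/s+1).\tag{29}$$

On the complete graph, take $s=\min\{\lceil\theta\rceil,\lceil m/2\rceil\}$. A reached set of size $j\le m/2$ grows with probability at least $j/m$ per step. The expected time to reach size $s$ is thus at most $m(1+\ln\theta)$. By Markov's inequality, we may take $t=\lceil2m(1+\ln\theta)\rceil$. Then (29) gives $1/\Lambda=O(m\ln(2\theta)+\theta)$.

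On the torus, take a box of side $r=\min\{\lceil\theta^{1/(d+1)}\rceil,m^{1/d}\}$ that contains the starting agent. Each of its agents is reached in expected time at most $d^2rm$. By two applications of Markov's inequality, we may take $t=4d^2rm$ and $s=r^d/2$. Then (29) gives $1/\Lambda=O(m\theta^{1/(d+1)}+\theta)$. ■

To see what these estimates say, take $\theta=m$. Treating the noise as part of the Lipschitz constant would suggest that $v$ has order $m^4C^2$. Adding the noiseless term $m^3C^2$ to the statistical term $m^2\nu^2$ would suggest order $m^3C^2$. Neither is correct. The order is $m^3C^2\ln m$ on the complete graph and $m^{7/2}C^2$ on the ring.

Without noise, these two networks have the same order of error. With noise, they differ in the coefficient of $1/\sqrt T$, so the difference persists however long the agents run.

## VI. Conclusion

We have determined, within a factor $\sqrt2$, the asymptotic minimax error for minimizing a sum of Lipschitz convex functions over an i.i.d. random network with independent subgradient errors. The network and the noise enter through the growth rate of unpredictable chains. One linear program supplies both the averaging weights of a method and, through its dual, a bound on what any method can learn.

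Some questions remain open. We have not determined the exact constant in the presence of noise, nor the lower-order terms for individual functions. The lower bound needs a dimension that grows with $T$. The upper bound uses long messages and, for individual functions, coordinated epochs. We do not know whether the same error can be attained with short messages and with as little coordination as in [12].
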